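# The Minimax Regret of Discrete Caching with Unequal File Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the regret of storing whole files depends on their sizes. For every list of sizes, every capacity $C$ of at most half the library, and every horizon $T$, we determine the minimax regret up to factors polylogarithmic in $C$ and the number of files. The answer is an explicit combinatorial quantity. It can be polynomially larger or smaller than the regret of continuous caching, and a tiny change in capacity can change it polynomially. The quantity is NP-hard to approximate, yet a polynomial-time policy attains it against the exact optimum in hindsight. With an untrusted next-request predictor, the same characterization holds with $T$ replaced by the number of wrong predictions. The lower bound rests on a structural lemma that produces exponentially many exact ties in a Knapsack instance with arbitrary integer sizes.

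## 1 Introduction

A cache that stores whole files must commit to a subset of the library before it sees the next request. When all files have the same size, one number governs how hard it is to learn a good subset: how many files fit. This paper asks what replaces that number when the sizes differ.

### 1.1 Motivation

The library $\mathcal N=\{1,\dots,N\}$ has integer sizes $1\le s_i\le C$. We assume throughout that $\sum_i s_i\ge 2C$, the analogue of the usual condition $N\ge2C$. A *packing* is a set of files of total size at most $C$, and $K$ is the largest cardinality of a packing. In slot $t$ the policy chooses a random packing $S_t$ and then sees the request $i_t$. Requests are fixed in advance by an adversary. The regret is
$$R_T=\max_{S\text{ a packing}}\ \sum_{t=1}^T\mathbf 1\{i_t\in S\}-\sum_{t=1}^T\mathbf 1\{i_t\in S_t\}.$$
The minimax regret $R_T^\star$ is the least worst-case value of $\mathbb E[R_T]$ over all policies.

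Mhaisen, Sinha, Paschos and Iosifidis [1] studied this model with a prediction $\tilde\theta_t$ of the one-hot request vector $\theta_t$. For equal sizes they show that rounding transfers the guarantee of continuous caching to whole files, and they give a matching lower bound. For unequal sizes they bound the regret against *half* of the benchmark by $(C\sum_t\|\theta_t-\tilde\theta_t\|_2^2)^{1/2}$. This bound does not depend on the sizes, and no lower bound accompanies it.

One might guess that $K$ should replace $C$, or that the continuous problem still gives the right order. Both guesses fail. Take $2n$ files of size $1$ and three of size $b\gg n$. For the nearly identical capacities $b$, $b+n$ and $b+2n$, the minimax regret has order $\sqrt T$, $\sqrt{nT}$ and $\sqrt T$, respectively (Sec. 6).

### 1.2 Methodology and Contributions

Divide the library into *classes* $\mathcal N_j=\{i:2^j\le s_i<2^{j+1}\}$. Let $J$ be the number of nonempty classes, so that $J\le L:=\log_2(2C)$. For a set $S$ and a volume $v>0$, put
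$$m(S,v)=\sum_{i\in S}\min\{1,s_i/v\}.$$
Roughly, this counts the disjoint pieces of size at least $v$ that can be cut from $S$.

**Definition 1.** A *contest* is a pair $(S,j)$, where $S$ is an inclusion-maximal packing and
$$d=\min\{|\mathcal N_j\cap S|,\ |\mathcal N_j\setminus S|\}\ge1 .$$
Its *width* is $d$ and its *overhead* is $m=m(S,d2^j)\ge1$. Define
$$\rho_T=\max\Big\{\sqrt T,\ \max_{\text{contests}}\min\Big(\frac Tm,\sqrt{\frac{dT}m}\Big)\Big\},\qquad \kappa=\max\Big\{1,\ \max_{\text{contests}}\frac dm\Big\}.$$

The intuition is as follows. The adversary wants the policy to guess which $d$ of $2d$ similar files to keep. The policy could keep them all by evicting one of about $m$ other pieces of the cache. To prevent this, each piece must be requested about as often as the contested files together, which leaves $T/m$ requests for the contest.

We have $\kappa\le K$ and $\rho_T\le\sqrt{\kappa T}$, the latter with equality when $T\ge K^2$. Thus $\kappa$ is an effective cache size. For unit sizes, $\kappa=C$.

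Our main result is that, with absolute constants $c_1,c_2>0$, every instance and every $T\ge1$ satisfy
$$\frac{c_1}{L}\,\rho_T\ \le\ R_T^\star\ \le\ c_2\,J\log N\cdot\rho_T .$$
Sec. 3 proves the lower bound, using i.i.d. requests. Sec. 4 attains the upper bound in polynomial time. Sec. 5 replaces $T$ in both bounds by the unknown number of wrong predictions. Sec. 6 evaluates the formula on examples and shows that it is hard to approximate.

**Notation.** For a vector $x$ and a set $S$, write $x(S)=\sum_{i\in S}x_i$. The request counts after slot $t$ form the vector $\Theta_t$, and $\Theta$ is the final such vector. A family of sets *shatters* $V$ if every subset of $V$ is the intersection of $V$ with a member. All hidden constants are absolute.

## 2 Background and Related Work

### 2.1 Caching and Learning

For unit sizes, the order $\sqrt{CT}$ is due to Paschos et al. [3] and Bhattacharjee et al. [4]. Unequal sizes are classical in competitive analysis [5], which uses a different benchmark. The closest work is [1], whose half-regret approach is also the one presented in the tutorial [2]. Bounds that scale with prediction error follow the optimistic framework of Rakhlin and Sridharan [6].

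### 2.2 Learning over Knapsack Sets

Removing the factor $1/2$ is not new in itself. Follow-the-Perturbed-Leader (FTPL) can be run with an FPTAS, as Kalai and Vempala observed [7], and this gives regret $O(\sqrt{KT})$ here. See [8, 9] for general approximation oracles and [10] for a generalized Knapsack problem. These bounds depend on the feasible set through its diameter or dimension, and can exceed $R_T^\star$ by a factor of order $\sqrt K$. We know of no earlier characterization for a given list of sizes.

### 2.3 Technical Tools

Our FTPL analysis combines known devices: complexity offsets [11], several perturbation scales [12], and a second-order correction of the gains [13, 14]. The truncation in $m(S,v)$ is that of knapsack-cover inequalities [15].

In the lower bound, growing a set of subset sums through a subadditive translation function is an idea of Erdős and Heilbronn [16] and Olson [17]. The alternative between dense subset sums and divisibility is familiar from dense Subset Sum [18]. Those results need polynomially many items in terms of the largest size, whereas our approximate version needs polylogarithmically many.

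## 3 Achievable Regret for Caching with Unequal Sizes

**Theorem 1.** *For every instance and every $T\ge1$, we have $R_T^\star=\Omega(\rho_T/L)$.*

*Proof.* We draw requests independently from a distribution $p$. Call a packing *$p$-optimal* if it maximizes $p(S)$. No policy expects more than $T\max_Sp(S)$ hits.

We use one moment inequality. Let $Y$ be a sum of independent centered variables bounded by $1$ in absolute value, with total variance $\sigma^2$. Then $\mathbb EY^4\le3\sigma^4+\sigma^2$, and Hölder's inequality gives
$$\mathbb E|Y|\ge\sigma^3/\sqrt{\mathbb EY^4}\ge\tfrac12\min\{\sigma,\sigma^2\}.\tag{1}$$

**Lemma 1.** $R_T^\star\ge\frac2{25}\sqrt T$.

Take a minimal set $U$ with $s(U)\ge2C$, so that $s(U)<3C$. In a partition of $U$ into the fewest packings, any two parts together exceed $C$. There are therefore at most five parts. Hence the game value $\alpha=\min_p\max_Sp(S)$, over distributions $p$ on $U$, is at least $1/5$. Taking $p$ proportional to $s$ shows $\alpha\le1/2$.

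Let $p$ be a minimizer. An optimal mixed strategy of the packer uses only $p$-optimal packings, and includes each file with $p_i>0$ with probability exactly $\alpha$. Drawing from it twice shows that some $p$-optimal $S,S'$ have $p(S\triangle S')\ge2\alpha(1-\alpha)\ge8/25$. The expected regret is at least $\frac12\mathbb E|\Theta(S)-\Theta(S')|$, and (1) proves the lemma.

**Lemma 2.** *If the $p$-optimal packings shatter $V$, and $p_i\ge\pi$ on $V$, then*
$$R_T^\star\ge\tfrac18|V|\min\{T\pi,\sqrt{T\pi}\}-\sqrt T .$$

One optimal packing contains $V$ and another avoids it, so $p(V)\le1/2$. Given the counts on $V$, choose a $p$-optimal $S$ with $S\cap V=\{i\in V:\Theta_i>Tp_i\}$. The conditional expectation of $\Theta(S)-Tp(S)$ is
$$\sum_{i\in V}(\Theta_i-Tp_i)^+-\frac{p(S\setminus V)}{1-p(V)}\big(\Theta(V)-Tp(V)\big).$$
Each $\Theta_i$ has variance at least $T\pi/2$. By (1), each summand has mean at least $\frac18\min\{T\pi,\sqrt{T\pi}\}$. The last term has mean absolute value at most $\sqrt T$. This proves the lemma.

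The main step is to find such ties. Requests proportional to size do not suffice, because different subsets may all have different sizes, and any fixed gap eventually dominates the fluctuations. Appendix A.1 proves the following.

**Lemma 3.** *For every contest with $d\ge10^7L^2$, there is a distribution $p$ whose optimal packings shatter a set $V$ with $|V|\ge d/(10^7L)$ and $p_i\ge1/(3002\,md)$ on $V$.*

If $\rho_T=\sqrt T$, or if the contest attaining $\rho_T$ has $d<10^7L^2$, then $\rho_T=O(L\sqrt T)$ and Lemma 1 suffices. Otherwise, Lemmas 2 and 3 give
$$R_T^\star+\sqrt T=\Omega\Big(\frac dL\min\Big\{\frac T{md},\sqrt{\frac T{md}}\Big\}\Big)=\Omega(\rho_T/L).$$
By Lemma 1, the left side is at most $14R_T^\star$. ∎

## 4 Caching through Perturbed Thresholds (`FTPL-SizeCache`)

Our policy describes a cache by one frequency threshold per class, together with a list of exceptions. It perturbs these descriptions, and so pays for exceptions instead of for every stored file.

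A *rule* is a triple $\ell=(I,q,u)$. Here $I$ is a possibly empty interval of $\{1,\dots,N\}$, $q\in\{1,\dots,N\}$, and $u\in\{0,4T/q^2\}$. In class $j$ and slot $t$, the rule proposes
$$U_t(j,\ell)=\{i\in\mathcal N_j\setminus I:\Theta_{t-1,i}\ge u\}.$$
A *plan* $z$ consists of a rule $\ell_j$ for each nonempty class and two disjoint exception sets $D^+,D^-\subseteq\mathcal N$. It stores
$$S_t(z)=D^+\cup\Big(\bigcup_jU_t(j,\ell_j)\setminus D^-\Big).$$
Let $\mathcal Z_t$ be the set of plans for which $S_t(z)$ is a packing. These sets are nonempty, and $\mathcal Z_{t+1}\subseteq\mathcal Z_t$.

We identify a plan with its set of *features*. These are $(j,\ell_j)$ for each class, and $(i,\ell_j,\pm)$ for each $i\in D^\pm\cap\mathcal N_j$. There are at most $6N^4$ possible features. Put $\Lambda=\lceil\ln(6N^4)\rceil$.

Let $W_q$ be the least power of two that is at least $\max\{16,\sqrt T/q\}$. A class feature $f$ has scale $w_f=W_1$. An exception feature has scale $w_f=W_q$, with $q$ taken from its rule.

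A request for $i\in\mathcal N_j$ in slot $t$ defines gains $g_{t,f}$. For each rule $\ell$:

- If $i\in U_t(j,\ell)$, then $(j,\ell)$ gains $1$ and $(i,\ell,-)$ gains $-1$.
- Otherwise, $(i,\ell,+)$ gains $1$.

All other gains are zero. Thus $g_t(z)=\mathbf 1\{i\in S_t(z)\}$.

> **Algorithm 1: `FTPL-SizeCache`** (horizon $T$)
> 1. Draw independent integers $\gamma_f\ge0$ with $\Pr(\gamma_f\ge k)=(1-1/w_f)^k$. Set $\phi_{0,f}=\gamma_f-\Lambda w_f$.
> 2. In slot $t$, choose $z_t\in\arg\max_{z\in\mathcal Z_t}\phi_{t-1}(z)$ and store $S_t(z_t)$.
> 3. After the request, set $\hat g_{t,f}=g_{t,f}-4|g_{t,f}|/w_f$ and $\phi_t=\phi_{t-1}+\hat g_t$.

**Theorem 2.** *On every sequence of at most $T$ requests, Algorithm 1 has expected regret $O(J\log N\cdot\rho_T)$. Its expected running time is polynomial in $N$, $T$ and $\log C$.*

*Proof.* **Regret against a plan.** Let $z_t^+$ maximize $\phi_t$ over $\mathcal Z_t$. Put $\pi_f=\Pr(f\in z_t)$ and $\pi_f^+=\Pr(f\in z_t^+)$.

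Every plan has $\hat g_t(z)\in[-\frac12,1]$. So if $f$ belongs to one of the two maximizers, raising $\gamma_f$ by $2$ forces it into the other. This shift multiplies probabilities by $(1-1/w_f)^2$, whence
$$\pi_f\ge(1-2/w_f)\pi_f^+,\qquad \pi_f^+\ge(1-2/w_f)\pi_f .$$
Since $(1+4/w_f)(1-2/w_f)\ge1$, we get $\hat g_{t,f}\pi_f^+\le g_{t,f}\pi_f$ for either sign of the gain. Therefore $\mathbb E\hat g_t(z_t^+)\le\mathbb Eg_t(z_t)$.

Next,
$$\max_{\mathcal Z_{t+1}}\phi_t\le\max_{\mathcal Z_t}\phi_t\le\max_{\mathcal Z_t}\phi_{t-1}+\hat g_t(z_t^+),$$
and
$$\mathbb E\max_{\mathcal Z_1}\phi_0\le\sum_f\mathbb E(\gamma_f-\Lambda w_f)^+\le\sum_fw_fe^{-\Lambda}\le W_1 .$$
Telescoping bounds the expected regret against any always-feasible plan $z$ by
$$W_1+\sum_{f\in z}\Big(\Lambda w_f+\frac{4n_f}{w_f}\Big),\qquad n_f=\sum_t|g_{t,f}|.\tag{2}$$

**An exchange inequality.** Write $\rho=\rho_T$. We may assume $T\ge200J\rho$, since otherwise the regret bound is trivial. Let $S$ be a hindsight-optimal packing that is also maximal. For a contest $(S,j)$ we claim
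$$\Theta(E)\le3T/m\quad\text{whenever }E\subseteq\mathcal N_j\setminus S,\ |E|\le d.\tag{3}$$
Greedily cut $S$ into $h$ groups $G$ with $m(G,d2^j)\in[2,3)$, and a remainder of value below $2$. Then $h+1>m/3$. Each group has size at least $d2^{j+1}\ge s(E)$, so optimality gives $\Theta(G)\ge\Theta(E)$. Hence $(h+1)\Theta(E)\le T$, proving (3).

**Removing wide contests.** Call class $j$ *wide* if $(S,j)$ is a contest with $d>\rho$. Listing its exceptions would cost too much, so we make room for the entire class. Appendix A.2 proves the following.

**Lemma 4.** *If class $j$ is wide and $v_j=s(\mathcal N_j\setminus S)$, then $m(S,v_j)\ge(T/\rho-3)/32$.*

Suppose a wide class exists, and let $v$ be the sum of $v_j$ over wide classes. As $v\le J\max v_j$, we get $m(S,v)\ge T/(33J\rho)\ge6$. Greedily cut $\{1,\dots,N\}$ into intervals $I$ with $m(S\cap I,v)\in[1,2)$, and a remainder. There are at least $m(S,v)/3$ such intervals. So one of them has $\Theta(I)\le99J\rho$, and it satisfies $s(S\cap I)\ge v$. If no class is wide, take $I=\emptyset$. In either case
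$$S'=\Big(S\cup\bigcup_{j\text{ wide}}\mathcal N_j\Big)\setminus I$$
is a packing, and $\Theta(S')\ge\Theta(S)-99J\rho$.

**A plan that always stores $S'$.** A class that is wide or contained in $S$ gets the rule $(I,1,0)$. A class disjoint from $S$ gets $(\mathcal N,1,0)$. Neither needs exceptions.

Every other class gives a contest with $d\le\rho$. It also has $\sqrt{dT/m}\le\rho$. This follows from Definition 1 if $d\le T/m$, and from $\sqrt{dT/m}<d$ otherwise. Put $q=\lfloor\sqrt{md}\rfloor$, so that $md/4\le q^2\le md$.

- If $|\mathcal N_j\setminus S|=d$, use $(I,q,0)$ and put $\mathcal N_j\setminus S$ in $D^-$.
- Otherwise, use $(I,q,u)$ with $u=4T/q^2$. Put $\mathcal N_j\cap S'$ in $D^+$. Put in $D^-$ the files of $\mathcal N_j\setminus S$ whose final count is at least $u$. There are fewer than $d$ of these, by (3) and $du>3T/m$.

In both cases the plan stores exactly $\mathcal N_j\cap S'$ in every slot, using at most $2d$ exceptions. By (3), the negative exceptions have $\sum n_f\le3T/m$. Each positive exception has $n_f\le u+1\le16T/(md)+1$. Finally,
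$$\sqrt{T/(md)}\le W_q\le16+4\sqrt{T/(md)}.$$
The exceptions of this class thus contribute to (2) at most
$$2d\Lambda W_q+\frac{4(19T/m+d)}{W_q}=O\big(\Lambda d+\Lambda\sqrt{dT/m}\big)=O(\Lambda\rho).$$
The class features and the first term of (2) contribute at most $(J\Lambda+1)W_1+4T/W_1=O(J\Lambda\sqrt T)$. Summing proves the regret bound.

**Running time.** All partial scores are multiples of $1/W_1$, of absolute value at most $2N(\max_f\gamma_f+\Lambda W_1+2T)$. Keep a table of the least occupied space for each score. Process the classes in turn, try each rule, and process each file with its three options: $D^+$, $D^-$, or neither. This dynamic program finds $z_t$ exactly. Its expected time is polynomial because $\mathbb E\max_f\gamma_f\le6N^4W_1$. ∎

**Discussion.** The policy never computes $\rho_T$. NP-hardness of Knapsack is no obstacle, because the profits come from request counts and are polynomially bounded. Up to logarithms, the bound improves the generic $O(\sqrt{KT})$ by a factor of at least $\sqrt{K/\kappa}$. By Theorem 1, only logarithmic improvements remain possible on any instance.

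## 5 Optimistic Caching with Unequal Sizes (`OFTPL-SizeCache`)

The policy now receives a probability vector $\tilde\theta_t$ before slot $t$. Like the requests, these vectors are arbitrary but fixed in advance. Let $\tilde\imath_t$ index a largest coordinate of $\tilde\theta_t$. A slot with $\tilde\imath_t\ne i_t$ is a *mistake*, and $M$ is the number of mistakes.

> **Algorithm 2: `OFTPL-SizeCache`**
>
> Run stages $H=1,2,4,\dots$, ending stage $H$ just after its $H$-th mistake. Begin each stage with $\beta=1$ and a fresh copy $\mathcal A$ of Algorithm 1 with horizon $H$. In slot $t$:
> 1. Sample the next packing of $\mathcal A$ independently $\lceil H\ln(t+1)\rceil$ times, using fresh perturbations. Let $\hat x_t$ be the marginals of the empirical distribution.
> 2. Put $\lambda=\beta/H$. Move probability $\min\{\lambda,1-\hat x_{t,\tilde\imath_t}\}$ from packings that omit $\tilde\imath_t$ to the packing $\{\tilde\imath_t\}$. Draw the cache from the result.
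> 3. If $i_t=\tilde\imath_t$ and $\hat x_{t,i_t}\ge1-\lambda$, discard the request. Otherwise feed it to $\mathcal A$.
> 4. After a *block* of $H$ fed requests, let $\hat R$ be the hits of their best packing minus the sum of their $\hat x_{t,i_t}$. Set $\beta\leftarrow\max\{\beta,\hat R\}$ and restart $\mathcal A$.

**Theorem 3.** *Algorithm 2 runs in expected polynomial time and needs neither $T$ nor $M$. It has no misses if $M=0$, and otherwise*
$$\mathbb E[R_T]=O(J\log N\cdot\rho_M)=O\Big(J\log N\sqrt{\kappa\sum_t\|\theta_t-\tilde\theta_t\|_2^2}\Big).$$
*Conversely, for $1\le M\le T$, every policy has expected regret $\Omega(\rho_M/L)$ on some input with at most $M$ mistakes.*

*Proof.* Computing $\hat R$ is a Knapsack problem with integer profits at most $H$, so all steps take expected polynomial time. Always $\hat R\le H$, so $\lambda\le1$. The first stage has $\lambda=1$ and always stores the predicted file. This settles $M=0$.

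Fix a stage. A discarded request is a certain hit. A correctly predicted fed request has hit probability $\hat x_{t,i_t}+\lambda$. A mistake has hit probability at least $\hat x_{t,i_t}-\lambda$. So, given the samples, a block with $n$ fed requests and $e$ mistakes contributes at most
$$\hat R-\lambda n+2\lambda e$$
to the expected regret.

Let $\beta^\star$ be the maximum of $1$ and all values of $\hat R$ in the stage, including that of the unfinished block. A complete block has $\lambda n=\beta$, so its $\hat R-\lambda n$ is at most the increase in $\beta$. These terms sum to at most $\beta^\star$. The unfinished block adds at most $\beta^\star$, and the mistakes add at most $2\beta^\star$. The stage therefore costs at most $4\,\mathbb E\beta^\star$.

The true marginals $x_t$ of $\mathcal A$ are a deterministic function of the requests fed to it. Hence Theorem 2 applies to them on every realization of a block. By Hoeffding's inequality,
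$$\Pr\big(\hat x_{t,i_t}<x_{t,i_t}-H^{-1/2}\big)\le(t+1)^{-2}.$$
The stage starts at a slot $t\ge H$, so with probability at least $1-1/H$ this never occurs in it. Since $\beta^\star\le H$ always,
$$\mathbb E\beta^\star\le O(J\log N\cdot\rho_H)+\sqrt H+1 .$$
Only stages with $H\le2M$ occur, and $\sqrt2\rho_H\le\rho_{2H}\le2\rho_H$. Summing over stages gives the first bound.

At a mistake, $\|\theta_t-\tilde\theta_t\|_2^2\ge(1-\tilde\theta_{t,i_t})^2+\tilde\theta_{t,i_t}^2\ge\frac12$. Together with $\rho_M\le\sqrt{\kappa M}$, this gives the second bound.

For the converse, apply Theorem 1 to the first $M$ slots with a constant prediction. Afterwards, repeatedly request and correctly predict a file of the best packing so far. The regret cannot decrease. ∎

**Discussion.** Theorem 3 uses the same error measure as [1]. It competes with the full benchmark and replaces $C$ by $\kappa\le K\le C$. The price is the factor $J\log N$ and a much larger running time.

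## 6 Examples

**Discrete caching can be much easier than continuous caching.** Take $n$ unit files and one file of size $C=n$, with $n$ large and $T\ge4n$. There are two maximal packings, so exponential weights and Lemma 1 give $R_T^\star=\Theta(\sqrt T)$, although $K=n$.

Now allow both the policy and the benchmark to store fractions of files. For $p$ proportional to $s$, every full cache is optimal, and the full caches shatter the unit files. The proof of Lemma 2 applies unchanged and gives regret $\Omega(\sqrt{nT})$.

**It can also be much harder.** Take the library of Sec. 1.1, with $T\ge4n$ and $b\ge nT$. At capacities $b$ and $b+2n$ there are at most four maximal packings, so $R_T^\star=\Theta(\sqrt T)$. At capacity $b+n$, give one large file probability $1/2$ and each unit file $1/(4n)$. The optimal packings shatter $n$ unit files, so $R_T^\star=\Theta(\sqrt{nT})$ by Lemma 2 and [7].

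A continuous policy can instead store all unit files permanently, losing at most $2n/b$ per slot. Gradient ascent on the three large files then gives regret $O(\sqrt T)$.

Such sensitivity disappears when each class, and the cache, is large compared with a single file.

**Proposition 1.** *Let $D_j=\min\{|\mathcal N_j|,C/2^j\}$. If $D_j2^j\ge32\max_is_i$ for every nonempty class, then $\kappa=\Theta(1+\max_jD_j^22^j/C)$.*

In general, no efficiently computable formula approximates $\kappa$ well unless P = NP.

**Proposition 2.** *For every fixed $\varepsilon\in(0,1)$, approximating $\kappa$ within a factor $N^{1-\varepsilon}$ is NP-hard.*

Both are proved in Appendix A.3.

## 7 Conclusions and Future Work

Up to logarithmic factors, the regret of whole-file caching is decided by one size class at the boundary of one maximal packing, and by the cost of keeping the rest of that packing in place. This holds at every horizon and for every number of prediction mistakes.

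Our bounds differ by a factor $O(JL\log N)$, which we have not closed. Libraries of total size below $2C$ also remain open, since the term $\sqrt T$ in $\rho_T$ can then be too large. Finally, it would be useful to obtain these guarantees with near-linear work per request.

## A Appendix

### A.1 Proof of Lemma 3

We round some sizes to the coarsest lattice that fits them. Because no coarser lattice fits, other files can adjust the free space to within a bounded number of lattice steps. We then use the rounded sizes as request weights.

Put $a=2^j$. Let $A$ consist of $d$ files of class $j$ inside $S$ and $d$ outside. Put $B=S\setminus A$ and $c=C-s(B)$. By maximality, $S$ leaves less than $2a$ free, so
$$da\le c\le s(A)-(d-2)a,\qquad s(A)\le4da\le4C.\tag{4}$$
Let $k=\lfloor d/(2100L)\rfloor\ge4000L$. Write $\|x\|$ for the distance from $x$ to the nearest integer.

**Step 1: the lattice.** Call $\xi\ge1/(4a)$ *resonant* if $\|\xi s_i\|\le1/(8k)$ for at least $k$ files of $A$. The resonant numbers form a closed set containing $1$. Let $1/\delta$ be the least of them, so $1\le\delta\le4a$.

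Let $F$ be a set of $k$ files witnessing this, and let $r_i$ be the integer nearest to $s_i/\delta$. For $Y\subseteq F$ and $i\in F$,
$$|s(Y)/\delta-r(Y)|\le\tfrac18,\qquad \frac a{2\delta}\le r_i\le\frac{3a}\delta,\qquad r(F)\le\frac{da}\delta\le C.\tag{5}$$
Thus $r(Y)$ takes at most $2^L\le2^{k/2}$ values, and some value $r_0$ is taken by at least $2^{k/2}$ subsets.

By the Sauer–Shelah lemma [19], a family of subsets of $F$ that shatters no set of more than $k/10$ elements has at most $\sum_{i\le k/10}\binom ki<2^{k/2}$ members. So the subsets with $r(Y)=r_0$ shatter some $V_0$ with $|V_0|>k/10$.

**Step 2: dense subset sums.** Let $\Sigma(A')$ be the set of sizes of subsets of $A'$.

*Claim. Every set of at least $d$ files of $A$ has a subset $A'$, with $|A'|\le256kL$, such that $X=\Sigma(A')+[0,16\delta]$ covers at least two thirds of some interval of length $4a$.*

Write $|X|$ for Lebesgue measure, and put
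$$\psi(y)=|(X+y)\setminus X|/|X|,\qquad\epsilon=1/(256k).$$
Start with $A'=\emptyset$. While an unused file of the given set has $\psi(s_i)>\epsilon$, add it to $A'$ and update $X$. Each addition multiplies $|X|$ by more than $1+\epsilon$. The total growth is at most $1+s(A)/16\le2^L$, so there are at most $L/\epsilon$ additions. At the end, fix $2k$ unused files. All have $\psi(s_i)\le\epsilon$.

The function $\psi$ is subadditive. Also $\psi(y)\le|y|/(16\delta)$, since each component of $X$ has length at least $16\delta$. By Plancherel's theorem,
$$\psi(y)=\int(1-\cos2\pi\xi y)\,d\nu(\xi),\tag{6}$$
where $d\nu=|\widehat{\mathbf 1_X}(\xi)|^2d\xi/|X|$ is a probability measure. We exclude two sets of frequencies.

First, average (6) over $y\in[0,\delta]$. The left side averages at most $1/32$. For $|\xi|\ge1/\delta$, the integrand averages at least $1/2$. So these frequencies have measure at most $1/16$.

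Second, for each of the $2k$ files, average (6) over $y=0,s_i,\dots,(8k-1)s_i$. By subadditivity, the left side averages at most $4k\epsilon=1/64$. If $\|\xi s_i\|>1/(8k)$, the cosine averages at most $1/(16k\|\xi s_i\|)<1/2$. So this inequality holds on a set of measure at most $1/32$. By Markov's inequality, the frequencies for which it holds for $k$ or more of the files have measure at most $1/16$.

Every remaining $\xi$ has $|\xi|<1/\delta$, and satisfies $\|\xi s_i\|\le1/(8k)$ for at least $k$ files. Minimality of $1/\delta$ forces $|\xi|<1/(4a)$. Then $\|\xi s_i\|=|\xi|s_i$, and so $|\xi|\le1/(8ka)$. For $0\le y\le4a$, (6) now yields
$$\psi(y)\le\frac28+\frac{\pi^2}{2k^2}\le\frac13 .$$
Consequently,
$$\frac1{|X|}\int_X|X\cap[x,x+4a]|\,dx=\int_0^{4a}(1-\psi(y))\,dy\ge\frac{8a}3,$$
which proves the claim.

**Step 3: adjusting the free space.** Apply the claim twice to obtain disjoint $A_1,A_2\subseteq A\setminus F$, with sets $X_1,X_2$ and intervals $[x_1,x_1+4a]$, $[x_2,x_2+4a]$.

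Let $Z=[x_1+x_2+3a,\ x_1+x_2+5a]$. For $y\in Z$, the intervals $[x_1,x_1+4a]$ and $y-[x_2,x_2+4a]$ overlap in length at least $3a$. The sets $X_1$ and $y-X_2$ each miss at most $4a/3$ of this overlap, so they meet. Hence
$$Z\subseteq X_1+X_2=\Sigma(A_1\cup A_2)+[0,32\delta].$$

The set $F\cup A_1\cup A_2$ has at most $513kL\le d/4$ files, and so has size at most $da/2$. Let $A_3$ be the rest of $A$, and put $y_0=c-\delta(r_0+1)$. By (4), (5) and $34\delta\le da/2$,
$$y_0\ge s(A_1\cup A_2)+32\delta\ge\max Z,\qquad y_0-s(A_3)\le0\le\min Z .$$
Subtract the sizes in $A_3$ from $y_0$ one at a time. Each is below $2a$, the length of $Z$, so some partial result lies in $Z$. This gives $P\subseteq A\setminus F$ such that $B\cup P$ leaves free space
$$c'\in[\delta(r_0+1),\ \delta(r_0+33)].$$

Let $c''$ be the least point of $\delta(\mathbb Z+\frac12)$ that is at least $c'$. Delete files smaller than $\delta/8$ from $B\cup P$ one at a time, until the free space reaches $c''$ or no such file remains. Call the remaining set $Q_0$ and its free space $\bar c$. Then $\delta(r_0+1)\le\bar c\le\delta(r_0+34)$, and at least one of the following holds:

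- (a) Every file of $Q_0$ has size at least $\delta/8$.
- (b) The fractional part of $\bar c/\delta$ lies in $[\frac12,\frac58)$.

**Step 4: exact ties.** Maximize $r(Y)$ over $Y\subseteq F$ with $s(Y)\le\bar c$. By (5), all subsets of value $r_0$ are feasible, and the optimum is at most $r_0+34$.

Take 35 disjoint blocks of $V_0$, each of size $\lfloor k/350\rfloor$, and examine them in turn. If the current optimal solutions shatter the block, stop. Otherwise, fix on that block a pattern that no current optimal solution has. This lowers the optimum by at least one. The optimum stays at least $r_0$, because the subsets of value $r_0$ shatter $V_0$.

We therefore stop at some block $V$, and $|V|\ge d/(10^7L)$. Let $F_1$ be the files fixed to be present, $F'$ the unfixed files of $F$, and $r^\star\ge r_0$ the final optimum.

**Step 5: the distribution.** Put $Q=Q_0\cup F_1$. Define weights
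$$\omega_i=r_i\ \text{ on }F',\qquad\omega_i=\min\{300s_i/\delta,\ r(F)\}\ \text{ on }Q,\qquad\omega_i=0\ \text{ elsewhere}.$$
We show that omitting files of $Q$ never increases the best attainable weight. Given any packing $S'$, let $E=Q\setminus S'$ and $Y=F_1\cup(S'\cap F')$. Then $s(Y)\le\bar c+s(E)$, and we must prove $r(Y)-r^\star\le\omega(E)$.

This is immediate if $s(Y)\le\bar c$, or if a file of $E$ has weight $r(F)$. Otherwise $E$ is nonempty, and $s(E)\ge\delta/8$. Indeed, in case (a) every file of $Q$ is this large, because files of $F_1$ have size at least $a\ge\delta/4$. In case (b), (5) gives $s(Y)-\bar c\ge\delta/4$. Therefore
$$r(Y)-r^\star\le35+s(E)/\delta\le281\,s(E)/\delta\le\omega(E).$$

So $Q_0\cup Y$ is $\omega$-optimal for every final optimal solution $Y$ of Step 4, and these packings shatter $V$. Summing separately over $F'$, $Q\cap B$ and $Q\cap A$ gives
$$\omega(\mathcal N)\le(1+300m+1200)\,da/\delta\le1501\,mda/\delta .$$
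On $V$ we have $\omega_i\ge a/(2\delta)$. Taking $p=\omega/\omega(\mathcal N)$ completes the proof. ∎

### A.2 Proof of Lemma 4

By Definition 1, every contest of width greater than $\rho$ has overhead at least $T/\rho$. Put $a=2^j$ and $b=|\mathcal N_j\setminus S|$, so that $v_j\le2ba$. If $b\le8d$, then $m(S,v_j)\ge m(S,da)/16\ge T/(16\rho)$, and we are done.

Otherwise $|\mathcal N_j\cap S|=d<b/8$, where $d\ge2$ and so $b>16$. Build a new packing in three steps.

1. Remove from $S$ files of other classes of size at most $ba/8$, until the removed volume reaches $ba/8$ or none remains. Let $G$ be the retained files of other classes.
2. Add files of class $j$ until none fits.
3. Extend the result to a maximal packing $S'$.

The second step adds at most $b/4+2\le3b/8$ files, and the third adds volume below $2a$. Thus $(S',j)$ has width $d'=|\mathcal N_j\cap S'|\ge d>\rho$. Class $j$ contributes at most $2$ to its overhead, and the third step contributes at most $1$. Hence
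$$T/\rho\le m(G,d'a)+3 .$$

If the removed volume reached $ba/8$, class $j$ occupies at least $da+ba/8-2a\ge ba/8$ in $S'$, so $d'\ge b/16$. If it did not, every file of $G$ is larger than $ba/8$. In both cases
$$m(G,d'a)\le m(S,ba/16)\le32\,m(S,v_j).\qquad∎$$

### A.3 Proofs of Propositions 1 and 2

*Proposition 1.* Write $s_{\max}=\max_is_i$. Every maximal packing has size at least $C-s_{\max}\ge C/2$. A contest in class $j$ has $d\le D_j$, so $m\ge m(S,D_j2^j)\ge C/(2D_j2^j)$. This gives the upper bound.

For the lower bound, fix $j$ and put $\tau=D_j2^j/4\ge8s_{\max}$. Insert files of other classes until the free space is at most $\tau$ or they run out. Then insert files of class $j$ until none fits, and extend to a maximal packing.

If the other classes ran out, the omitted files of class $j$ have volume at least $C$, so they number at least $D_j/2$. Otherwise at most $D_j/4$ files of class $j$ were inserted, and again at least $D_j/2$ are omitted. The inserted ones have volume at least $\tau-2s_{\max}\ge3\tau/4$, so they number at least $3D_j/32$. Hence $d\ge3D_j/32$, and $d/m\ge d^22^j/C$. ∎

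*Proposition 2.* Take a Subset Sum instance with positive integers $a_1,\dots,a_h\le\tau$ and target $\tau$. Put $n=(h+2)^{\lceil3/\varepsilon\rceil}$ and $C=4n\tau+n$. The library has files of sizes $4na_1,\dots,4na_h$, two files of size $C$, and $2n$ unit files.

If the target is attainable, a solution together with $n$ unit files gives a contest with $d=n$ and $m\le h+1$. So $\kappa\ge n/(h+1)$.

Otherwise, the non-unit files of any packing leave either no space or at least $5n$. Every maximal packing then contains all unit files or none, so $\kappa\le h+2$. Since $N\le3n$, the ratio between the two cases exceeds $N^{1-\varepsilon}$. ∎
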